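# How Many Wrong or Missing Independencies Can the Search for a Causal Explanation Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma and Pearl showed how to decide whether a complete and error-free list of independence statements is explained by a directed acyclic graph (dag). This paper treats lists in which up to $k$ entries, chosen by an adversary, are wrong or missing. For a table of $N$ statements on $n$ variables, we present an algorithm that finds a best-fitting dag in time $N^{O(1)}k^{O(\log k\log\log k)}$. It runs in time polynomial in $N$ for errors of total weight $2^{O(\sqrt{n/\log n})}$, and for $2^{O(\sqrt n)}$ missing entries. Under the Exponential Time Hypothesis both thresholds are optimal, and so is the order of the exponent at every scale above them. With no bound on $k$, time $2^{\Omega(n^2)}$ is necessary, which is the order of exhaustive search through all dags. If explanations may use latent variables, the threshold for missing entries falls to $\Theta(n)$.

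## 1 Introduction

The algorithm of [Verma and Pearl, 1992] reads the links and vee structures of a dag from a list of independencies, orients the remaining links, and checks the result against the list. Its orientation step was shown to be polynomial by [Dor and Tarsi, 1992] and [Meek, 1995]. The algorithm requires that every statement has been examined and that every verdict is right. Lists obtained from data meet neither requirement, and one wrong verdict can cause the whole list to be rejected.

A standard remedy is to weight each verdict by its reliability and to seek a graph that contradicts the least total weight [Hyttinen et al., 2014]. Untested statements are left unconstrained [Hyttinen et al., 2013]. These formulations are solved by general-purpose constraint solvers. The model with $k$ adversarially wrong answers is studied in [Harviainen et al., 2026], and the use of redundant tests to detect and correct errors in [Colombo and Maathuis, 2014] and [Faller and Janzing, 2025].

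The best general running times known to us come from guessing the faulty entries and then applying the exact algorithm. This is polynomial in the size of the table for a constant number of errors, or for $O(n)$ missing entries. The problem for short partial lists is NP-hard, since it includes the recognition of moral graphs [Verma and Pearl, 1993]. That does not settle the present question, because the table has $2^{\Theta(n)}$ entries. Indeed, the NP-hard problem of maximizing a score that is a sum over parent sets is solvable in time $2^{O(n)}$, by dynamic programming over subsets [Koivisto and Sood, 2004], [Silander and Myllymäki, 2006].

We borrow that form of dynamic programming. The difficulty is that the number of contradicted statements is not a sum over parent sets, so the program must remember something about the dag built so far. We show that it needs to remember little, and that the resulting running time is optimal.

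### 1.1 Problem

Let $U$ be a set of $n$ variables. A *statement* has the form $I(a,b|S)$, where $a\ne b$ and $S\subseteq U\setminus\{a,b\}$, and is identified with $I(b,a|S)$. Its *support* is $S\cup\{a,b\}$. There are $N=\binom n2 2^{n-2}$ statements, so time polynomial in $N$ means time $2^{O(n)}$.

A *table* $M$ marks every statement true or false and gives it a nonnegative integer weight. An entry of weight zero is a *blank*. No closure property is assumed of $M$. The *cost* of a dag $D$ on a set $P\subseteq U$ is the total weight of the statements with support in $P$ on which d-separation in $D$ disagrees with $M$.

Given $M$ and a budget $\beta$, the task is to find a cheapest dag on $U$ if its cost is at most $\beta$, and otherwise to report failure. Throughout, $k\ge2$ bounds both $\beta$ and the number of blanks. Weights may be capped at $k+1$. Two cases are singled out:

- **Errors:** there are no blanks. With unit weights, the question is whether correcting at most $\beta$ entries yields the table of a dag.
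- **Blanks:** $\beta=0$. The question is whether the missing entries can be filled in to yield the table of a dag.

### 1.2 Definitions

Logarithms are to base 2. A node counts as its own ancestor and descendant. A set $P$ is *ancestral* in $D$ if it contains the parents of its members, and $D[P]$ is the induced dag. The *moral graph* joins two nodes if they are adjacent or have a common child. The *blanket* of a node is its set of neighbors in the moral graph. Two dags are *equivalent* if the same statements hold in both.

Three known facts are used.

**F1** [Lauritzen et al., 1990]. $I(a,b|S)$ holds in $D$ iff $S$ separates $a$ from $b$ in the moral graph of the dag induced on the ancestors of the support. In particular, if $P$ is ancestral then $D$ and $D[P]$ agree on all statements with support in $P$.

**F2** [Verma and Pearl, 1992]. Two dags are equivalent iff they have the same links and vee structures. No set separates adjacent nodes. If $S$ separates $a$ from $b$ and $c$ is adjacent to both, then $a\to c\leftarrow b$ iff $c\notin S$.

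**F3** [Pearl, 1988]. The parents of a node d-separate it from its other non-descendants. On sets of nodes, d-separation obeys symmetry, decomposition, weak union and contraction, as well as:

- intersection: $I(A,B|CS)\wedge I(A,C|BS)\Rightarrow I(A,BC|S)$;
- composition: $I(A,B|S)\wedge I(A,C|S)\Rightarrow I(A,BC|S)$;
- weak transitivity: $I(a,b|S)\wedge I(a,b|cS)\Rightarrow I(a,c|S)\vee I(b,c|S)$.

Suppose $Q$ is ancestral in $D$ and $E$ is a dag on $Q$. Write $E\triangleright D$ for the dag in which the nodes of $Q$ take their parents from $E$ and all other nodes take theirs from $D$. By F2,

$$E\text{ equivalent to }D[Q]\quad\Longrightarrow\quad E\triangleright D\text{ equivalent to }D. \tag{1}$$

### 1.3 Overview

**Theorem 1.1** *Let $\ell=\log k$. The problem of Section 1.1 can be solved in time*
$$2^{O(n+\ell^2\log(2+n/\ell))}.$$
*The case Blanks can be solved in time $2^{O(n+\ell^2)}$.*

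The Exponential Time Hypothesis (ETH) asserts that, for some $\delta>0$, 3-SAT on $v$ variables cannot be decided in time $O(2^{\delta v})$.

**Theorem 1.2** *Assume ETH. Let $\ell=\ell(n)\le n$ be a positive, nondecreasing integer function, computable in time polynomial in $n$, with $\ell(n+1)\le2\ell(n)$. Restrict attention to instances with $k\le2^{\ell}$.*

1. *If $f=\ell^2\log(2+n/\ell)$ satisfies $f/n\to\infty$, then Errors cannot be decided in time $2^{o(f)}$.*
2. *If $\ell^2/n\to\infty$, then neither Blanks nor Errors with unit weights can be decided in time $2^{o(\ell^2)}$.*

**Theorem 1.3** *Suppose the explaining dag may contain latent nodes in addition to $U$. Then Blanks can be solved in time polynomial in $N$ when $k=O(n)$. Under ETH it cannot be so solved for any bound $k(n)$ with $k(n)/n\to\infty$.*

Section 2 gives the algorithm and Section 3 proves it correct. Section 4 establishes the running time and Theorem 1.2. Section 5 treats background knowledge and latent variables. The lemmas are proved in the Appendix.

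## 2 The DAG Repair Algorithm

Fix $r=\lceil\log k\rceil+4$. A dag on $P\subseteq U$ is *admissible* if its cost is at most $\beta$. Its *profile* is the set of statements that hold in it and whose support omits fewer than $r$ nodes of $P$.

To *append* a node $v\notin P$ is to add $v$ as a sink, with some set of parents in $P$. The step is *loose* if at least $r$ nodes of $P$ are not made parents of $v$.

The algorithm keeps a pool of admissible dags for every $P\subseteq U$. Initially the pool of $\emptyset$ holds the dag with no nodes, and the other pools are empty. Phases 1 and 2 are performed for each $P$, in order of increasing size. Phase 3 is performed at the end.

### Phase 1

Reduce the pool of $P$.

1. Group its dags by profile.
2. Retain one cheapest dag from each group.

### Phase 2

Extend the retained dags. Do the following for every admissible dag $E$ obtained by appending one node, with any parent set, to a retained dag. Let $Q$ be the node set of $E$.

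1. Set $E_Q=E$.
2. Visit the sets $R\supsetneq Q$ in order of increasing size. For each $v\in R\setminus Q$ such that $E_{R\setminus\{v\}}$ is defined, try all loose ways of appending $v$ to it. If any result is admissible, let $E_R$ be one such result. Otherwise leave $E_R$ undefined.
3. Add every defined $E_R$, including $E_Q$, to the pool of $R$.

### Phase 3

If the pool of $U$ is empty, FAIL. Otherwise return its cheapest member.

## 3 Correctness

By F1, the restriction of an admissible dag to an ancestral set is admissible. Also, two dags can disagree only at a blank or where one of them contradicts $M$. Hence

$$\text{two admissible dags on the same set disagree on at most }3k<2^{r-2}\text{ statements.} \tag{2}$$

### Phase 1

Call an ancestral set $P$ a *cut* of $D$ if no node of $D$ can be appended loosely to $D[P]$. That is, each node outside $P$ whose parents all lie in $P$ has fewer than $r$ non-parents in $P$. At a cut, the rest of the dag is affected by $D[P]$ only through its profile.

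**Lemma 3.1** *Let $P$ be a cut of $D$, and let $E$ be a dag on $P$ with the same profile as $D[P]$. Then $D$ and $E\triangleright D$ agree on every statement whose support is not contained in $P$. Consequently*
$$\operatorname{cost}(E\triangleright D)=\operatorname{cost}(D)-\operatorname{cost}(D[P])+\operatorname{cost}(E).$$

The next example shows why dags that are not equivalent have to be merged.

**Example 3.2** Let $n$ be even, and let $M$ mark every statement false with weight 1. Take the complete dag on $v_1,\dots,v_n$ and delete a perfect matching between its first and second halves. A deleted link $v_i\to v_j$ creates exactly one independence, whose support is $\{v_1,\dots,v_j\}$. There are therefore $(n/2)!$ inequivalent dags of cost $n/2$, which is more than any polynomial in $N$. They have at most $n^r$ profiles, since a profile records only the links deleted at the last $r$ nodes.

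### Phase 2

Call a node $y$ of a dag *light* if at least $r$ nodes are neither parents nor descendants of $y$, and *heavy* otherwise. A node appended loosely is light, and remains so as further nodes are appended. The links missing at a light node are witnessed too often for errors to conceal them.

**Lemma 3.3** *Let $D$ and $D'$ be admissible dags on the same set. If $y$ is light in $D$, and $x$ is neither a parent nor a descendant of $y$ in $D$, then some set separates $x$ from $y$ in both dags.*

**Lemma 3.4** *Let $D$ and $D'$ be dags on the same set, and let $Q$ be ancestral in both. Suppose that every pair of nodes which is not contained in $Q$, and is non-adjacent in at least one of the dags, has a common separating set in the two. Then $D$ is equivalent to $D[Q]\triangleright D'$.*

It follows that the arbitrary choice in Step 2 loses nothing.

**Lemma 3.5** *Let $E$ be as in Phase 2, and let $F$ be an admissible dag on $R$ obtained from $E$ by zero or more loose steps. Then $E_R$ is defined and is equivalent to $F$.*

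### Phase 3

Every pooled dag is admissible. Suppose an admissible dag on $U$ exists. We show that a cheapest one enters the pool of $U$.

Consider pairs $(D,P)$ such that $D$ is a cheapest dag on $U$, $P$ is a cut of $D$, and $D[P]$ enters the pool of $P$. Such pairs exist with $P=\emptyset$. Choose one with $P$ as large as possible, and suppose $P\ne U$.

Phase 1 retains a dag $D_1$ with the same profile as $D[P]$ and no greater cost. By Lemma 3.1, $D^*=D_1\triangleright D$ is also cheapest. Choose a node outside $P$ whose parents in $D^*$ all lie in $P$, and append it to $D_1$ with those parents, obtaining $E$. Continue appending nodes with their parents in $D^*$ for as long as a loose step is available. This stops at a cut $R\supsetneq P$ of $D^*$.

Both $E$ and $D^*[R]$ are admissible. By Lemma 3.5, Phase 2 pools a dag $E_R$ equivalent to $D^*[R]$. By (1), $E_R\triangleright D^*$ is cheapest. It still has $R$ as a cut, because the parent sets outside $R$ are unchanged. This contradicts the choice of $P$. Hence $P=U$, and the algorithm is correct.

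## 4 Complexity Analysis

### Upper bounds

Put $B=1+\sum_{i<r}\binom ni$ in general, and $B=1+kn$ when $\beta=0$. In either case $B\ge n+1$.

**Lemma 4.1** *Fix $P\subseteq U$ and $x\in P$. Over all admissible dags on $P$, the blanket of $x$ takes at most $B$ values.*

Describing all $n$ nodes in this way would cost a factor $B^n$. The central point is that $O(r)$ blankets, together with one subset of $P$ and the names of $O(r)$ nodes, determine the profile.

**Lemma 4.2** *The admissible dags on a given set $P$ have at most $2^nB^{8r}$ profiles.*

**Proof of Theorem 1.1.** By Lemma 4.2, at most $4^nB^{8r}$ dags are retained altogether. For each of them, Phase 2 examines $2^{O(n)}$ dags. The cost and profile of a dag are found with at most $N$ tests of d-separation, and grouping is done by sorting. The total time is thus $2^{O(n)}B^{O(r)}$.

Now $r=\Theta(\ell)$. In general $\log B=O(r\log(2+n/r))$, which gives the first bound. When $\beta=0$ we have $\log B=O(r+\log n)$, and $r\log n\le r^2+\log^2n$ gives the second. □

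The form quoted in the abstract follows by distinguishing $\ell\le n^{1/3}$, where the exponent is $O(n)$, from $\ell>n^{1/3}$, where $n/\ell<\ell^2$.

### Lower bounds

By a *formula* we mean a CNF formula with $m$ clauses, in which each clause has two or three literals on distinct variables and each variable occurs at most three times. By sparsification [Impagliazzo et al., 2001] and the linear reduction of [Tovey, 1984], ETH implies that for some $\delta>0$ the satisfiability of such formulas cannot be decided in time $O(2^{\delta m})$.

The first reduction stores the occurrences of variables in pairs of nodes. Packings of this kind are known from other lower bounds with quadratic exponent, such as [Kowalik and Socała, 2018].

**Lemma 4.3** *From a formula $\varphi$ and an integer $1\le d\le m$ one can construct, in polynomial time, a set $V$ of $O(m/d+d)$ nodes and a list $\Lambda$ of $O(m)$ statements on $V$. Each statement is marked true or false and conditions on at most two nodes. Moreover:*

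1. *If $\varphi$ is satisfiable, some dag on $V$ agrees with $\Lambda$.*
2. *If some dag on a superset of $V$ agrees with $\Lambda$, then $\varphi$ is satisfiable.*

Taking $d=\lceil\sqrt m\rceil$ shows that, under ETH, deciding whether $O(n^2)$ verdicts of order at most two have a causal explanation requires time $2^{\Omega(n^2)}$. There are only $2^{O(n^2)}$ dags to try.

**Lemma 4.4** *Let $V$ be as in Lemma 4.3, let $s=|V|$, and let $n\ge2s$. In time $2^{O(n)}$ one can construct an instance of Blanks and an instance of Errors with unit weights, both on $n$ variables and with $k\le2^{4s}$. Each has a solution iff $\varphi$ is satisfiable.*

The logarithmic factor in Theorem 1.1 comes from the choice of a few non-parents among many nodes. The next reduction stores information in that choice.

**Lemma 4.5** *Let $s,g\ge1$ be integers with $m\le s^2g$, and let $n\ge60s2^g+4s$. In time $2^{O(n)}$ one can construct an instance of Errors on $n$ variables, with budget at most $2n^52^{64s}$, which has a solution iff $\varphi$ is satisfiable.*

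**Proof of Theorem 1.2.** We may assume that $m$ is large.

For part 1, associate with each $n$ the numbers $s=\lfloor\ell/128\rfloor$ and $g=\lfloor\log(2n/\ell)\rfloor$. Then $60s2^g+4s\le n$ and $s^2g=\Theta(f)$. Since $f/n\to\infty$ we have $\log n=o(\ell)$, so $2n^52^{64s}\le2^\ell$ for large $n$. Choose the least $n$ with $s^2g\ge m$. The growth condition on $\ell$ gives $f(n)=O(f(n-1))=O(m)$, and so $n=o(m)$. Lemma 4.5, followed by an algorithm with running time $2^{o(f)}$, would decide $\varphi$ in time $2^{o(m)}$.

For part 2, apply Lemma 4.3 with $d=\lceil\sqrt m\rceil$, so that $s=|V|=O(\sqrt m)$. Choose the least $n$ with $\ell(n)\ge4s$. Then $n\ge4s$ and $\ell(n)=O(\sqrt m)$, so again $n=o(m)$. Apply Lemma 4.4 in the same way. □

## 5 Extensions and Improvements

Background knowledge may be given as a family of permitted parent sets for each node. This covers required and forbidden arcs, a temporal order, and a bound on the in-degree. The algorithm then uses only permitted sets when it appends a node. Every dag constructed in the argument for Phase 3, or appended in the proof of Lemma 3.5, inherits each parent set from a permitted dag. Lemma 4.2 counts all admissible dags. Theorem 1.1 therefore continues to hold.

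In particular, one may forbid a single arc $a\to b$ and run the algorithm again. This decides, within the same time bound, whether the arc is present in every explanation that meets the budget. It gives an error-tolerant counterpart of the inferred causal influences of [Pearl and Verma, 1991], for dags without latent variables.

With latent variables the situation changes. In Example 3.2, a missing link is hidden from later statements by common children. When dependencies come from latent common causes, links can be missing throughout the graph and all remain exposed.

**Lemma 5.1** *Let $V$ and $d$ be as in Lemma 4.3, and let $n=|V|$. In time $2^{O(n)}$ one can construct a table on $V$ with at most $9d\,2^{18d}n$ blanks, whose other entries are matched by a dag with latent nodes iff $\varphi$ is satisfiable.*

**Proof of Theorem 1.3.** For the upper bound we use a known result. Given the complete table of a dag with latent nodes, the FCI algorithm [Spirtes et al., 2000], followed by the orientation procedure of [Zhang, 2008], produces an ancestral graph with that table. It has only directed and bidirected edges and is found in time $2^{O(n)}$. Replacing each bidirected edge by a latent common parent gives a dag with the same table. Run this procedure, with that time limit, on each of the at most $2^k$ ways of filling the blanks, and check each output against $M$. For $k=O(n)$ the total time is $2^{O(n)}$.

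For the lower bound, suppose $k(n)/n\to\infty$ and some algorithm takes time $2^{O(n)}$. Fix a constant $d$. The construction of Lemma 4.3 has $m/d\le n=O(m/d+d)$, so for large $m$ the table of Lemma 5.1 has at most $k(n)$ blanks. Then $\varphi$ is decided in time $2^{C(m/d+d)}$, with $C$ independent of $d$. For large enough $d$ this contradicts ETH. □

Two limitations remain. The polynomial in Theorem 1.1 has high degree, and no claim is made for the practical speed of the algorithm. Also, for errors of unit weight the bounds leave a gap: the problem is polynomial when $\log k=O(\sqrt{n/\log n})$ and, under ETH, is not when $\log k=\omega(\sqrt n)$. For weighted errors and for blanks there is no such gap.

## Appendix: Proof of Lemmas

The *family* of a node consists of the node and its parents. A moral graph is the union of the cliques on the families.

### Proof of Lemma 3.1

Let $I(a,b|S)$ have support $V\not\subseteq P$. Let $W$ be the set of ancestors of $V$ outside $P$. Let $Y$ consist of the nodes of $P$ that belong to $V$ or are parents of nodes of $W$. Since no arc enters $P$, the sets $W$ and $Y$ are the same in $D$ and in $E\triangleright D$.

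The topologically first node of $W$ has all its parents in $P$, and hence in $Y$. Since $P$ is a cut, $|P\setminus Y|<r$.

In either dag, the moral graph on the ancestors of $V$ is the union of two parts. One consists of the cliques on the families of the nodes of $W$. These lie in $W\cup Y$ and are common to the two dags. The other is the moral graph $G$ on the ancestors of $Y$, which lies in $P$.

Replace $G$ by the graph on $Y$ that joins $x$ and $y$ whenever $G$ has a path between them with no interior node in $Y$. Since $V\subseteq W\cup Y$, this does not affect whether $S$ separates $a$ from $b$. By F1, $x$ and $y$ are joined exactly when $I(x,y|Y\setminus\{x,y\})$ fails. That statement has support $Y$, so the profile determines its value. The two dags therefore agree on $I(a,b|S)$.

The cost formula follows by applying F1 to the statements with support in $P$. □

### Proof of Lemma 3.3

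By F3, $x$ and $y$ are separated in $D$ by every set consisting of the parents of $y$ and any other non-descendants of $y$ apart from $x$. There are at least $2^{r-1}$ such sets. By (2), one of them also separates $x$ from $y$ in $D'$. □

### Proof of Lemma 3.4

Put $D''=D[Q]\triangleright D'$. Inside $Q$, the links of $D$ and $D''$ agree by definition. All other links agree by the hypothesis and F2. Consider a chain $x-c-y$ with $x$ and $y$ non-adjacent.

**Case 1:** $x,y\in Q$. If $c\in Q$, the two dags orient the chain identically. If $c\notin Q$, it is a vee structure in both.

**Case 2:** one end, say $y$, is outside $Q$, and $c\in Q$. Then $c\to y$ in both dags, and the chain is a vee structure in neither.

**Case 3:** one end is outside $Q$, and $c\notin Q$. Then both links are oriented in $D''$ as in $D'$. Let $S$ separate $x$ from $y$ in both $D$ and $D'$. By F2, the chain is a vee structure in each of them iff $c\notin S$.

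Thus $D$ and $D''$ have the same links and vee structures. □

### Proof of Lemma 3.5

Use induction on $|R|$. The case $R=Q$ is immediate. Otherwise let $v$ be the last node appended in forming $F$. By induction, $E_{R\setminus\{v\}}$ is defined and is equivalent to $F[R\setminus\{v\}]$. Appending $v$ to it, with the parents that $v$ has in $F$, is a loose step. By (1) the result is equivalent to $F$, and hence admissible. So $E_R$ is defined.

Both $E_R$ and $F$ are admissible and arise from $E$ by loose steps. Take a pair that is not contained in $Q$ and is non-adjacent in one of them. In that dag, the member appended later is light, and the other member is neither its parent nor its descendant. Lemma 3.3 supplies a common separating set. Since both dags restrict to $E$ on $Q$, Lemma 3.4 shows that they are equivalent. □

### Proof of Lemma 4.1

At most one of the possible blankets contains all the others. Let $A'$ be a possible blanket that does not, arising in the dag $D'$. Then some admissible $D$ has a node $y$ in the blanket of $x$ with $y\notin A'$. If $x$ and $y$ are adjacent in $D$, put $C=\emptyset$. Otherwise let $C$ consist of one of their common children in $D$.

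For every $S$ with
$$A'\cup C\subseteq S\subseteq P\setminus\{x,y\},$$
F1 shows that $I(x,y|S)$ holds in $D'$ and fails in $D$.

If $A'$ omitted at least $r$ nodes of $P\setminus\{x\}$, there would be at least $2^{r-2}$ such sets, contrary to (2). So there are at most $\sum_{i<r}\binom ni$ choices of $A'$.

If $\beta=0$, then $I(x,y|A'\cup C)$ must be a blank. Hence $A'$ is obtained from the conditioning set of a blank by deleting at most one node, which leaves at most $kn$ choices. □

### Proof of Lemma 4.2

The proof has three parts. The first assigns a description to each admissible dag on $P$, the second counts the descriptions, and the third shows that the description determines the profile.

**Part 1: The description.** Take a topological order of $D$. Let $T$ be the sequence of its last $2r$ nodes, or of all its nodes if there are fewer.

If some heavy node precedes $T$, let $h$ be the last such node and let $Q$ be the set of ancestors of $h$. Let $X$ be the sequence of the nodes that precede $h$ and are not in $Q$. These are neither parents nor descendants of $h$, so $|X|<r$. If no heavy node precedes $T$, let $Q$ and $X$ be empty and leave $h$ undefined.

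Move $Q$ to the front. This gives a topological order with four consecutive blocks
$$Q,\quad X,\quad L,\quad T,$$
where every node of $L$ is light in $D$. The *description* of $D$ consists of:

1. the set $Q$, the node $h$, and the sequences $X$ and $T$;
2. the parent set of each node of $X$ and $T$;
3. the moral graph of $D[Q]$.

**Part 2: Counting.** Item 1 has at most $2^n(n+1)^{3r+1}$ values. It determines the set of predecessors of each node $v$ of $X$ or $T$. The parent set of $v$ is its blanket in the admissible dag induced on $v$ and its predecessors. By Lemma 4.1, item 2 then has at most $B^{3r}$ values.

For item 3, suppose $Q\neq\emptyset$. The family of $h$ is a clique of the moral graph. Since $h$ is heavy, fewer than $r$ nodes of $Q$ lie outside it. The moral graph is therefore determined by the blankets, in $D[Q]$, of $h$ and of those nodes. By Lemma 4.1 it has at most $B^r$ values.

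Since $n+1\le B$, there are at most $2^nB^{8r}$ descriptions.

**Part 3: Equal descriptions give equal profiles.** Let $D$ and $D'$ have the same description, and put $D''=D[Q]\triangleright D'$.

We first check the hypothesis of Lemma 3.4. Take a pair that is not contained in $Q$ and is non-adjacent in one of $D,D'$. Let $y$ be its later member in the order of that dag. If $y\in L$, Lemma 3.3 gives a common separating set. If $y$ is in $X$ or $T$, then it has the same predecessors and parents in both dags, and its parent set is a common separating set. Hence $D$ is equivalent to $D''$.

It remains to compare $D''$ with $D'$. They are equal if $Q=\emptyset$. Otherwise $T$ has $2r$ nodes, none of them a parent of $h$. Since $h$ is heavy in $D'$, more than $r$ of them are descendants of $h$ in $D'$. They are descendants in $D''$ too, because a directed path from $h$ uses no arc inside $Q$.

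Let $V\subseteq P$ omit fewer than $r$ nodes. Then $V$ contains one of these descendants. Since $Q$ is the set of ancestors of $h$ in both $D'$ and $D''$, the ancestors of $V$ include $Q$ and form the same set in both dags. The moral graph on this set is the union of item 3 and the cliques on the families of its nodes outside $Q$. It is therefore the same in both dags. By F1, they agree on every statement with support $V$. □

### Proof of Lemma 4.3

**Layout.** Assign the variables of $\varphi$ greedily to *columns*, at most $d$ to a column, so that variables sharing a clause go to different columns. A variable shares a clause with at most six others, and at most $3m/d$ columns are ever full. So $\lfloor3m/d\rfloor+7$ columns suffice.

Next assign the clauses greedily to *rows*, at most $d$ to a row, so that clauses using a common column go to different rows. A clause conflicts with at most $9d$ others, so $\lfloor m/d\rfloor+9d+1$ rows suffice.

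Each occurrence of a variable now has a *cell* $(\rho,c)$, formed by the row of its clause and the column of its variable. Distinct occurrences have distinct cells. Let $V$ consist of the rows, the columns and one further node $o$. The list $\Lambda$ has two kinds of entries.

- (a) For a clause in row $\rho$ with columns $c_1,\dots,c_j$, mark $I(\rho,c_1|\{c_2,\dots,c_j\})$ false.
- (b) For two occurrences of a variable with opposite signs, in cells $(\rho,c)$ and $(\rho',c)$, mark $I(\rho,\rho'|\emptyset)$ and $I(\rho,\rho'|c)$ true.

**Part 1.** Given a satisfying assignment, draw $o\to c$ for every column, and $\rho\to c$ for the cell of every true literal occurrence.

In (a), either $\rho\to c_1$, or a path $\rho\to c_i\leftarrow o\to c_1$ with $i>1$ is active. In (b), the rows have no parents and so are marginally separated. One of them is not a parent of $c$, and is thus isolated in the moral graph on the ancestors of $\{\rho,\rho',c\}$. Hence $c$ also separates them.

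**Part 2.** Given a dag that agrees with $\Lambda$, select the occurrence in cell $(\rho,c)$ if $I(\rho,c|\emptyset)$ fails. If a clause had no selected occurrence, composition and weak union would contradict (a). By (b) and weak transitivity, opposite occurrences are never both selected. Making the selected literals true therefore satisfies $\varphi$. □

### Proof of Lemma 4.4

To *pad* a dag is to append nodes one at a time, each with all earlier nodes as parents. By F1, every statement whose support contains a padding node fails, since the relevant moral graph is complete.

**Blanks.** Enter the verdicts of $\Lambda$ and leave the other statements on $V$ blank. Mark all remaining statements false. Give weight 1 to every entry that is not blank. There are at most $s^22^s\le2^{4s}$ blanks. The claim follows from Lemma 4.3, after padding the dag of its first part.

**Errors.** Choose a set $Z\subseteq U\setminus V$ of $s$ nodes. Mark false every statement whose support is not contained in $V\cup Z$. Mark the others as follows.

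- $I(a,b|S)$ is true if $a$ or $b$ is in $Z$.
- For $a,b\in V$, $S\subseteq V$ and $J\subseteq Z$, the statement $I(a,b|S\cup J)$ takes the value of $I(a,b|S)$ if that statement is in $\Lambda$. Otherwise it is a *parity entry*, and is true iff $|J|$ is even.

Let $\beta$ be half the number of parity entries, so that $\beta\le s^22^{2s}\le2^{4s}$.

If $\varphi$ is satisfiable, take a dag on $V$ that agrees with $\Lambda$, add $Z$ as isolated nodes, and pad. The result contradicts exactly half the parity entries and nothing else.

Now let $\varphi$ be unsatisfiable, and let $D$ be any dag on $U$. By Lemma 4.3, $D$ contradicts an entry of $\Lambda$. For $z\in Z$, let $e(z)$ count the statements $I(a,z|S')$, with $a\in V$ and $S'\subseteq V\cup Z$, that fail in $D$. Each of these is an error. Fix $z$ with $e(z)$ least.

Match the parity entries into $\beta$ pairs $I(a,b|S)$, $I(a,b|S\cup\{z\})$ with $z\notin S$. The table gives the members of a pair opposite values. So each pair contains an error, unless $D$ also gives them opposite values.

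In that event, at least one of $I(a,z|S)$ and $I(a,z|S\cup\{b\})$ fails in $D$. For if both held, each member of the pair would be equivalent to $I(a,\{b,z\}|S)$ by the graphoid axioms. The failed statement and the node $b$ together determine the pair. Hence at most $s\,e(z)$ pairs are free of errors, and
$$\operatorname{cost}(D)\ \ge\ 1+\bigl(\beta-s\,e(z)\bigr)+\sum_{z'\in Z}e(z')\ \ge\ \beta+1. \qquad\square$$

### Proof of Lemma 4.5

**Part 1: Bundles.** Divide the clauses into $s$ groups and the variables into $3s$ groups, each of size at most $sg$. Let $H$ be the set of these $4s$ groups. Each occurrence belongs to one clause group and one variable group, and each group has at most $3sg$ occurrences.

The *type* of an occurrence is its position in its clause together with its rank among the occurrences of its variable. There are at most nine types. Divide the occurrences with a given clause group, variable group and type into *bundles* of size $g$, allowing one smaller bundle. Distinct occurrences in one clause, or of one variable, lie in different bundles.

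A group meets at most $3s$ full bundles and at most $27s$ smaller ones. The bundles can therefore be colored greedily with $60s$ colors so that bundles meeting a common group have different colors.

Let $U=H\cup X$, where $X$ contains a node $(j,u)$ for each color $j$ and each $u\in\{0,1\}^g$, and enough further nodes to make $|U|=n$. If a group $h$ meets a bundle of color $j$, then $h$ reads $(j,u)$ as giving the value $u_i$ to the variable of the $i$th occurrence in that bundle. Among the nodes that $h$ reads, the following sets are *forbidden for $h$*:

- two nodes of the same color;
- if $h$ is a variable group, two nodes that give different values to occurrences of one variable;
- if $h$ is a clause group, nodes that falsify one of its clauses, with one node for each occurrence in the clause.

Every forbidden set has two or three members.

**Part 2: The table.** Let $t\le30s^2$ be the number of bundles, and put
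$$w=n^22^{64s},\qquad \beta=t\,w\,(2^{g+2}-3)+w-1\ \le\ 2n^52^{64s}.$$
The entries are as follows.

1. With weight $\beta+1$, mark $I(h,h'|X)$ true for all distinct $h,h'\in H$. With the same weight, mark $I(h,x|X\setminus F)$ false whenever $F$ is forbidden for $h$ and $x\in F$.
2. Take each bundle, with groups $h,h'$, and each node $x$ of its color. Mark $I(h,x|X\setminus\{x\})$ and $I(h',x|X\setminus\{x\})$ true with weight $2w$ each. Mark $I(h,h'|X\setminus\{x\})$ false with weight $w$.
3. Mark every other statement false with weight 1.

No statement receives conflicting marks or weights. By the coloring, different bundles have disjoint sets of entries in item 2.

**Part 3: A satisfying assignment gives a solution.** For each bundle, choose a node of its color that records the assignment. Place a complete dag on $X$. Make each $h\in H$ a sink whose parents are all the nodes of $X$ except the at most $30s$ nodes chosen for its bundles.

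The set $X$ separates any two sinks. A set $F$ forbidden for $h$ contains a parent of $h$, and this parent is equal or adjacent to each $x\in F$. By F1, all entries of item 1 are matched.

The three statements of item 2 hold exactly when $x$ is the node chosen for the bundle. Each bundle thus costs
$$4w(2^g-1)+w=w(2^{g+2}-3).$$

For item 3, note that every non-adjacent pair contains a sink. A set separating $h\in H$ from $x\in X$ contains all parents of $h$. A set separating two sinks contains all their common parents. So each pair has at most $2^{60s+4s}$ separating sets, and fewer than $w$ statements hold in all. The total cost is at most $\beta$.

**Part 4: A solution gives a satisfying assignment.** Let $D$ cost at most $\beta$, so that it matches item 1. Say that $h$ *picks* $x$ if $I(h,x|X\setminus\{x\})$ holds in $D$.

If $h$ picked every node of a set $F$ forbidden for it, intersection would give $I(h,F|X\setminus F)$, contradicting item 1. In particular, a group picks at most one node in the color of each of its bundles. Also, if $h$ picks $x$, then contraction with $I(h,h'|X)$, followed by decomposition, gives $I(h,h'|X\setminus\{x\})$.

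Suppose that $p\le2$ of the two groups of a bundle pick a node of its color, and that they pick $q$ distinct nodes. Then the bundle costs at least
$$2w(2^{g+1}-p)+wq.$$
This equals $w(2^{g+2}-3)$ when $p=2$ and $q=1$, and is larger by at least $w$ in every other case. The budget therefore forces the two groups of every bundle to pick the same node.

These nodes give a value to every occurrence. Since no group picks a forbidden set, the values are consistent on each variable and satisfy each clause. □

### Proof of Lemma 5.1

Use the construction of Lemma 4.3. Let $G_0$ be the complete undirected graph on $V$ with two kinds of edges removed: the cells of all occurrences, and the pairs of rows that appear in (b). Each node has at most $9d$ non-neighbors in $G_0$.

Enter the verdicts of $\Lambda$. Of the other statements, leave $I(a,b|S)$ blank if $a$ and $b$ are non-adjacent in $G_0$ and $S$ contains none of their common neighbors. Mark the rest false, and give weight 1 to every entry that is not blank. There are at most $9dn$ non-adjacent pairs, each with at most $2^{18d}$ blanks.

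If a dag with latent nodes matches the table, then $\varphi$ is satisfiable by Lemma 4.3.

Conversely, take a satisfying assignment, and form $G$ by adding to $G_0$ the cells of the true literal occurrences. Give the two ends of each edge of $G$ a new latent common parent, and draw no other arcs. In this dag, $I(a,b|S)$ fails iff $G$ has a path from $a$ to $b$ with all its interior nodes in $S$.

Since $G\supseteq G_0$, every entry marked false outside $\Lambda$ is matched. In (a), $G$ contains the edge $\rho-c_1$ or a path $\rho-c_i-c_1$. In (b), the rows are non-adjacent and at most one of them is adjacent to $c$. The dag therefore matches every entry that is not blank. □
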